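# The Optimal Query Cost of Transfer-based Priors in Hard-label Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray-search hard-label attacks must estimate a gradient from top-1 labels. Prior-OPT (Ma et al., 2025) does so with $s$ priors from surrogate models: it measures the priors by binary search and spends its other queries on signs along random directions. Its analysis treats the binary searches as exact, which leaves open how many queries the priors really cost. We determine this overhead, with its sharp leading constant, when the budget $Q$ is at most the residual dimension and is large enough to resolve the priors. The minimax overhead is $(\pi-2)H+O(s+H^2/Q)$ queries, where $H$ is an explicit logarithmic function of the quality of the priors. It is attained by a new estimator, Joint-OPT, in which one label measures a prior and a random direction together. The matching lower bound holds for all adaptive randomized estimators. For Prior-OPT, with any implementation of its searches, the constant is at least $1/\ln 2\approx1.443$, compared with $\pi-2\approx1.142$. Thus a bit of information about the priors can be obtained for about $0.79$ queries, and binary search is suboptimal.

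## 1 Introduction

A hard-label attack sees only the predicted class of each queried image. Ray-search attacks minimize the distance $g(\theta)$ from the benign image to the adversarial region along a direction $\theta$. Their efficiency depends on the cosine similarity $\gamma$ between the estimated gradient and $\nabla g(\theta)\in\mathbb R^d$.

Ma et al. (2025) improve $\gamma$ by combining $s$ orthonormalized surrogate gradients with $q-s$ random directions. Let $\alpha_i$ be the cosine similarity of the $i$-th prior with the true gradient, and let $A=\sum_i\alpha_i^2$. Their main result, Theorem 3.4, states that Prior-OPT satisfies

$$
\mathbb E[\gamma^2]=A+\frac{1-A}{d-s}\Big(\frac2\pi(q-s-1)+1\Big),\tag{1}
$$

and gives close bounds on $\mathbb E[\gamma]$. Eq. (1) assumes that $s+1$ directional derivatives are known exactly. Each is in fact found by a binary search of some length $k$, so the actual budget is $Q=q-s+(s+1)k$. Short searches lose part of the term $A$, while long searches take queries away from the random directions.

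We count every label and ask for the best possible form of Eq. (1). Tuning $k$ does not reach it. A better strategy adds a small multiple of the current error in a prior coefficient to a random query. The answers then reveal that coefficient gradually. Once it is known, the added offsets can be reconstructed, and the same answers serve almost as well as ordinary sign queries.

Our contributions are the following.

1. **A better estimator.** Joint-OPT uses $Q$ labels in total. For both $\mathbb E[\gamma]^2$ and $\mathbb E[\gamma^2]$, it attains the right side of Eq. (1) with $q-s$ replaced by $Q-(\pi-2)H$, up to lower-order terms (Theorem 3.1). It needs neither the $\alpha_i$ nor the gradient norm.
2. **A matching lower bound.** No adaptive randomized estimator improves the constant $\pi-2$ (Theorem 3.2).
3. **A separation from Prior-OPT.** Estimators that treat priors and random directions separately, as Prior-OPT does, have constant at least $1/\ln2$ (Theorem 3.3).

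## 2 Related Work

**Ray-search attacks.** OPT (Cheng et al., 2019) introduced the objective $g$, and Sign-OPT (Cheng et al., 2020) obtains the sign of a directional derivative from one label. Prior-Sign-OPT and Prior-OPT (Ma et al., 2025) adapt the subspace projection estimators of Meier et al. (2019) and Cheng et al. (2021) to hard labels. They are the closest work to ours. PARS-OPT (Xu et al., 2025) accelerates the outer optimization but keeps the Prior-OPT estimation procedure.

**Comparison oracles.** Tao et al. (2024) and Scheinberg and Xiong (2026) recover an entire gradient direction to accuracy $\epsilon$ with a nearly optimal order of comparisons. Richtárik and Mahran (2026) use such estimates for accelerated optimization, and Chen et al. (2026) treat noisy comparisons. These works give orders of complexity for full recovery, whereas we need sharp constants for $Q<d$ in the presence of priors. We borrow from this literature the device of estimating ratios to a pivot coordinate.

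**Feedback coding and one-bit estimation.** Our tracking recursion is of the type used in the scheme of Schalkwijk and Kailath (1966) and in the sign-of-innovations Kalman filter (Ribeiro et al., 2006). See also Kipnis and Duchi (2017) for adaptive one-bit mean estimation. In those problems the noise is a nuisance. Here it is the rest of the gradient and must also be estimated. Decoding a message first and then estimating the channel state is an idea from joint communication and estimation (Zhang et al., 2011). Our lower bound cannot assume a memoryless channel, since an estimator may query overlapping directions.

## 3 The Proposed Approach

### 3.1 The Goal of Hard-label Gradient Estimation

Write $\mathbf g=\nabla g(\theta)$ and $\overline{\mathbf v}=\mathbf v/\|\mathbf v\|$. The label at distance $g(\theta)+\sigma b$ along the ray $\theta+\sigma\mathbf u$ compares $g(\theta+\sigma\mathbf u)$ with $g(\theta)+\sigma b$. As in Ma et al. (2025), we work in the first-order limit $\sigma\to0$. One **query** therefore returns

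$$
\operatorname{sign}(\mathbf g^\top\mathbf u-b)\tag{2}
$$

for a chosen $\mathbf u\in\mathbb R^d$ and $b\in\mathbb R$, with $\operatorname{sign}(0)=1$. A step of a binary search is one such query. An **estimator** makes at most $Q$ queries, adaptively and with randomization, and returns a vector $\mathbf v^*\ne0$. We set $\gamma=\overline{\mathbf v^*}^\top\overline{\mathbf g}$.

Let $P$ be the span of the orthonormal priors $\mathbf p_1,\dots,\mathbf p_s$, where $s\ge1$. Put $n=d-s$ and $c=2/\pi$. Decompose $\mathbf g=\mathbf a+\mathbf z$ with $\mathbf a\in P$ and $0\neq\mathbf z\in P^\perp$, so that $A=\|\mathbf a\|^2/\|\mathbf g\|^2<1$. We define the **overhead** $\mathrm{Ov}(\mathbf g)$ of an estimator by

$$
\mathbb E[\gamma^2]=A+\frac{2(1-A)}{\pi n}\big(Q-\mathrm{Ov}(\mathbf g)\big).\tag{3}
$$

The goal is to make it small. By Eq. (1), Prior-OPT has overhead $(s+1)k+1-\pi/2$ even if its $k$-step searches are credited with exact answers.

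The optimal overhead is governed by

$$
\lambda=1+\frac{nA}{s(1-A)},\qquad H=H(\lambda)=\frac{s-1}2\ln\lambda+\frac12\ln\min\{\lambda,Q\}.\tag{4}
$$

Here $\lambda-1$ is the ratio of the gradient energy per prior direction to the energy per remaining direction. The first term of $H$ is the information needed to find the direction of $\mathbf a$. The second is the information needed to weigh $\mathbf a$ against the estimate of $\mathbf z$.

Throughout, $C$ denotes a positive absolute constant that may change between occurrences, and $c_0>0$ is a sufficiently small absolute constant.

### 3.2 The Joint Estimation of Prior and Random Components

For $Z\sim\mathcal N(0,1)$, let

$$
\mu(t)=\mathbb E[\operatorname{sign}(Z+t)]=\sqrt c\int_0^te^{-u^2/2}\,du .
$$

Given $y=\operatorname{sign}(Z+t)$ and the offset $t$, the estimate $\sqrt c\,(y-\mu(t))$ reduces the mean squared error for $Z$ by $c(1-\ell(t))$, where

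$$
\ell(t)=2\big(1-e^{-t^2/2}\big)-\mu(t)^2 .
$$

A small offset thus wastes about $(1-2/\pi)t^2$ of a query. In return, $y$ carries about $t^2/\pi$ nats about the offset. The ratio of these quantities is $\pi-2$, which motivates our construction.

Joint-OPT uses only queries with $b=0$, so we identify a query with its vector. It draws random orthogonal vectors $\mathbf r_1,\dots,\mathbf r_Q\in P^\perp$. Its $i$-th query is either **auxiliary**, meaning that it lies in $\operatorname{span}(P,\mathbf r_1,\dots,\mathbf r_{i-1})$, or a **probe**, meaning that it is $\mathbf r_i$ plus a vector in this span. The probe $\mathbf r_i$ itself is called **plain**. The answer to query $i$ is $y_i$.

Algorithm 1 estimates a ratio $\xi=\mathbf g^\top\mathbf e/\mathbf g^\top\mathbf w$, where $\mathbf g^\top\mathbf w>0$. The auxiliary query $\mathbf e-m\mathbf w$ tests whether $\xi\ge m$. The routine $\mathrm{Recenter}(m,\nu)$ tests $m\pm2^j\nu$ for $j=0,1,\dots$ until $\xi$ is bracketed, and then bisects. It returns a point within $\nu$ of $\xi$ using at most

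$$
C\big(1+\ln(1+|\xi-m|/\nu)\big)\tag{5}
$$

queries.

> **Algorithm 1.** $\mathrm{Track}(\mathbf e,\mathbf w,\nu_0,h)$ with step size $\eta$
>
> 1. Set $M=\lceil2h/\eta^2\rceil$, $\tau=\eta/\sqrt c$, $\nu_l=\nu_0e^{-l\eta^2/2}$ and $m_0=\mathrm{Recenter}(0,\nu_0)$.
> 2. For $l=0,\dots,M-1$, with $i$ the index of the next query:
>    - Ask the probe $\mathbf r_i+(\tau/\nu_l)(\mathbf e-m_l\mathbf w)$, and set $m_{l+1}=m_l+\eta\nu_ly_i$.
>    - If $l+1=M$ or $\lceil\eta^{-4}\rceil$ divides $l+1$, replace $m_{l+1}$ by $\mathrm{Recenter}(m_{l+1},\nu_{l+1})$.
> 3. For the probe $i$ of each step $l$, record $\hat t_i=\tau(m_M-m_l)/\nu_l$. Return $m_M$.

> **Algorithm 2.** Joint-OPT
>
> **Input:** the priors, a budget $Q\le n$, and an arbitrary guess $\lambda_0\in[1,e^Q]$ for $\lambda$.
>
> 1. Draw a uniformly random orthonormal set $\mathbf u_1,\dots,\mathbf u_Q$ in $P^\perp$ and an independent $R>0$ with $nR^2\sim\chi^2_n$. Put $\mathbf r_i=R\mathbf u_i$. Ask $N_0=\lceil Q/4\rceil$ plain probes, and set $\mathbf w_1=(\sqrt cN_0)^{-1}\sum_{i\le N_0}y_i\mathbf r_i$.
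> 2. Find an orthonormal basis $\mathbf e_1,\dots,\mathbf e_s$ of $P$ with $\mathbf g^\top\mathbf e_1\ge\|\mathbf a\|/2$ (Lemma A.2).
> 3. Find the least $\rho\in\{1,2,4,\dots\}$ with $\mathbf g^\top(\sqrt s\rho\,\mathbf w_1-\mathbf e_1)\ge0$. Use doubling and bisection on $\log_2\rho$, starting from $\lfloor\frac12\log_2\lambda_0\rfloor$. If $\rho=1$, set all $\hat a_j=0$ and go to Step 6.
> 4. Put $\rho_1=\min\{\rho,\sqrt Q\}$, $\hat H=\ln\rho_1+(s-1)\ln\rho$ and $\eta^2=8(\hat H+s)/Q$. Set $\hat a_1=\mathrm{Track}(\mathbf e_1,\mathbf w_1,\sqrt s\rho/100,\ln\rho_1)$.
> 5. Put $\mathbf w_2=\mathbf e_1/\hat a_1$. For $j=2,\dots,s$, set $\hat a_j=\mathrm{Track}(\mathbf e_j,\mathbf w_2,\rho,\ln\rho)$.
> 6. Spend the remaining queries on plain probes. With $\hat t_i=0$ for plain probes, return
> $$\mathbf v^*=\sum_{j=1}^s\hat a_j\mathbf e_j+\sqrt c\sum_{\text{probes }i}\big(y_i-\mu(\hat t_i)\big)\mathbf r_i .$$
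>
> If a step is undefined or would exceed the budget, return $\mathbf w_1$.

**Theorem 3.1.** *Let $Q\le d-s$ and $s\ln(2\lambda)\le c_0Q$, and put $L=\ln(2+|\ln(\lambda/\lambda_0)|)$. Then Joint-OPT has $\mathbb E[\gamma]>0$ and*

$$
\mathbb E[\gamma^2]\ \ge\ \mathbb E[\gamma]^2\ \ge\ A+\frac{2(1-A)}{\pi(d-s)}\Big[Q-(\pi-2)H-C\Big(s+\frac{H^2}Q+L\Big)\Big].
$$

The proof is in Appendix A.1. The guess matters little: $\lambda_0=1$ gives $L=\ln(2+\ln\lambda)$, and a guess within a constant factor gives $L=O(1)$.

For the lower bound we allow the estimator to know $\lambda$ within a factor of four. Let $\mathcal G(\lambda_0)=\{\mathbf g:\lambda_0\le\lambda\le4\lambda_0\}$ and $H_0=H(\lambda_0)$.

**Theorem 3.2.** *Let $Q\le d-s$, $\lambda_0\ge1$ and $s\ln(2\lambda_0)\le c_0Q$. Every estimator satisfies*

$$
\sup_{\mathbf g\in\mathcal G(\lambda_0)}\mathrm{Ov}(\mathbf g)\ \ge\ (\pi-2)H_0-C\Big(s+\frac{H_0^2}Q\Big).
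$$

The proof is in Appendix A.2.

To compare with Prior-OPT, call an estimator **separated** if it has the following form. It chooses orthonormal $\mathbf u_1,\dots,\mathbf u_N\in P^\perp$ in advance and queries their signs, where $N\ge1$. Its output lies in $P+\operatorname{span}(\mathbf v_\perp)$, with $\mathbf v_\perp=\sum_i\operatorname{sign}(\mathbf g^\top\mathbf u_i)\mathbf u_i$. Its other $Q-N$ queries are unrestricted. Prior-Sign-OPT and Prior-OPT are separated.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, every separated estimator satisfies*

$$
\sup_{\mathbf g\in\mathcal G(\lambda_0)}\mathrm{Ov}(\mathbf g)\ \ge\ \frac{H_0}{\ln2}-C\Big(s+\frac{H_0^2}Q\Big).
$$

The proof is in Appendix A.3. Appendix B combines the three theorems as follows.

**Corollary 3.4.** *Let $Q\le d-s$, $\lambda_0\ge1$ and $s\ln(8\lambda_0)\le c_0Q$. The minimax overhead on $\mathcal G(\lambda_0)$ is*

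$$
(\pi-2)H_0+O(s+H_0^2/Q),
$$

*and Joint-OPT attains this bound. If also $H_0\ge Cs$ for a large enough $C$, its worst-case overhead is at least $H_0/4$ below that of every separated estimator.*

For example, fix $s$ and $A\in(0,1)$, let $d\to\infty$ with $\ln^2d\le Q\le d-s$, and use the guess $\lambda_0=d$. Then Joint-OPT has

$$
\mathbb E[\gamma^2]\ge A+\frac{2(1-A)}{\pi(d-s)}\Big[Q-\frac{\pi-2}2\big((s-1)\ln d+\ln Q\big)-O_{s,A}(1)\Big].
$$

Uniformly over priors of comparable quality, only the last term can be improved. When $\lambda_0$ is large and $H_0$ is a small fixed fraction of $Q$, the saving over Prior-OPT is linear in $Q$.

## 4 Conclusion

We determined the overhead of using transfer-based priors in hard-label gradient estimation, including its leading constant. The optimal rate is $\pi-2$ queries per nat. It is reached by measuring priors and random directions with the same labels, and it cannot be reached by any implementation of Prior-OPT.

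# Appendix

## A Theoretical Analysis of Joint-OPT, Arbitrary Estimators, and Prior-OPT

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let

$$
\mathrm{kl}(\mu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.
$$

This equals $\ln2$ minus the entropy of a $\pm1$ variable with mean $\mu$. The constant $\pi-2$ enters the upper and lower bounds through the two parts of the next lemma.

**Lemma A.1.** *For every real $t$, with $\mu=\mu(t)$,*

$$
\text{(i)}\quad\ell(t)\le\min\{2,(1-c)t^2\},\qquad\qquad\text{(ii)}\quad\frac{e^{-t^2}}{1-\mu^2}\le1-(\pi-2)\,\mathrm{kl}(\mu).
$$

*Proof.* By symmetry assume $t\ge0$.

(i) Clearly $\ell\le2$ and $\ell(0)=0$. Since $\mu(t)\ge\sqrt c\,(t-t^3/6)$ and $c/6\le(1-c)/2$,

$$
\ell'(t)=2e^{-t^2/2}\big(t-\sqrt c\,\mu(t)\big)\le2(1-c)\,t\,e^{-t^2/2}(1+t^2/2)\le2(1-c)t .
$$

(ii) Regard $t$ as a function of $\mu\in[0,1)$. It satisfies $t'=\sqrt{\pi/2}\,e^{t^2/2}$, so all its derivatives are nonnegative. By Bernstein's theorem on absolutely monotone functions (Widder, 1941, Ch. IV), it equals its Taylor series on $[0,1)$. Thus

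$$
t^2=\tfrac\pi2\mu^2+\tfrac{\pi^2}{12}\mu^4+\cdots
$$

is an even series with nonnegative coefficients. The function $F(\mu)=e^{-t^2}$ satisfies $F''=\pi(t^2-1)$, so

$$
F=1-\tfrac\pi2\mu^2+\tfrac{\pi^2}{24}\mu^4+\tfrac{\pi^3}{360}\mu^6+\cdots,
$$

with all further coefficients nonnegative. The coefficients sum to $F(1^-)=0$.

The coefficients of $F/(1-\mu^2)$ are the partial sums of these, and so are nonpositive after the first. Keeping four terms gives

$$
\frac F{1-\mu^2}\le1-\tfrac{\pi-2}2\mu^2-0.159\mu^4-0.073\mu^6 .
$$

On the other hand, $\mathrm{kl}(1)=\ln2$ gives $\mathrm{kl}(\mu)\le\frac12\mu^2+\frac1{12}\mu^4+(\ln2-\frac7{12})\mu^6$. Hence

$$
(\pi-2)\,\mathrm{kl}(\mu)\le\tfrac{\pi-2}2\mu^2+0.096\mu^4+0.126\mu^6 .
$$

The claim follows because $0.063\mu^4\ge0.053\mu^6$. ∎

### A.1 Analysis for Joint-OPT

#### A.1.1 The Subroutines

**Lemma A.2.** *Step 2 of Algorithm 2 can be performed deterministically with at most $6s$ queries, all in $P$.*

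*Proof.* Add formal coordinates on which $\mathbf g$ vanishes, so that the dimension of $P$ becomes a power of two $s'\in[2,2s]$. Start from an orthonormal basis. In round $l=1,\dots,\log_2s'$, pair the current vectors. In the plane of each pair, $l+1$ queries locate the projection of $\mathbf g$ in a closed sector of angle $\pi/2^l$. Replace the pair by the unit bisector of this sector.

The new vectors have nonnegative inner products with $\mathbf g$. The norm of the projection of $\mathbf g$ on their span is at least $\cos(\pi/2^{l+1})$ times its previous value. Viète's formula $\prod_{l\ge1}\cos(\pi/2^{l+1})=2/\pi$ shows that the final vector has inner product at least $\|\mathbf a\|/2$ with $\mathbf g$.

Project this vector to $P$ and normalize it to obtain $\mathbf e_1$. If the projection vanishes, then $\mathbf a=0$ and any unit vector of $P$ works. The number of queries is at most $\sum_l(l+1)s'2^{-l}\le3s'$. ∎

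Now consider one call of Track, and put $\omega=\mathbf g^\top\mathbf w$. Index its probes by the step $l$, and let $Z_l$ be the inner product of $\mathbf g$ with the vector $\mathbf r_i$ used in that step. The answer is $y_l=\operatorname{sign}(Z_l+t_l)$, where

$$
t_l=\tau\omega\varepsilon_l,\qquad\varepsilon_l=(\xi-m_l)/\nu_l .
$$

The coefficient of this probe in $\mathbf v^*$ is $Z_l^\circ+\delta_l$, where

$$
Z_l^\circ=\sqrt c\,\big(y_l-\mu(t_l)\big),\qquad\delta_l=\sqrt c\,\big(\mu(t_l)-\mu(\hat t_l)\big).\tag{6}
$$

The last recentering guarantees that $|m_M-\xi|\le\nu_M\le\nu_0e^{-h}$.

**Lemma A.3.** *Suppose that the $Z_l$ are independent standard normal, $\omega\in[3/4,5/4]$, and $\eta$ is below a small absolute constant. Put*

$$
\Theta=1+h\eta^2+h(\omega-1)^2 .
$$

*(a) Apart from the initial recentering, the number of auxiliary queries is always at most $C(h+1/\eta)$. Its mean is at most $C\Theta$.*

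*(b) $\mathbb E\sum_l\ell(t_l)\le(\pi-2)h+C\Theta$ and $\big\|\sum_l\min\{t_l^2,1\}\big\|_2\le C(1+h)$.*

*(c) Each of $\sum_l\delta_l^2$, $\sum_l\delta_lZ_l$ and $\sum_l\delta_lZ_l^\circ$ has $L^2$ norm at most $C\Theta$.*

*Proof.* We have $M\eta^2\le2h+1$. The recenterings divide the steps into at most $1+M\eta^4\le C\Theta$ blocks. Fix a block, of length $B\le\lceil\eta^{-4}\rceil$, condition on its past, and number its steps from zero. Let $\varepsilon_B$ denote the error before the closing recentering. Then

$$
|\varepsilon_0|\le1,\qquad\varepsilon_{l+1}=e^{\eta^2/2}(\varepsilon_l-\eta y_l).
$$

Let $G_l$ be the event that $|\varepsilon_j|\le1/(2\eta)$ for all $j\le l$, with $G_{-1}$ the sure event. On $G_l$ we have $t_l^2\le0.62$, and so

$$
\mu(t_l)=\beta_l\eta\varepsilon_l\quad\text{with}\quad\tfrac23\le\omega(1-t_l^2/6)\le\beta_l\le\omega .\tag{7}
$$

Write $\mathbb E_l$ for expectation given the history before step $l$. On $G_l$, the binomial expansion and Eq. (7) give

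$$
\mathbb E_l[\varepsilon_{l+1}^8]\le e^{4\eta^2}\Big[\big(1-\tfrac{16}3\eta^2\big)\varepsilon_l^8+C\eta^2(1+\varepsilon_l^6)\Big]\le(1-\eta^2)\varepsilon_l^8+C\eta^2 .
$$

Induction bounds the eighth moment. Markov's inequality at the first exit time then bounds the exit probability:

$$
\mathbb E[\varepsilon_l^8;G_{l-1}]\le C,\qquad\mathbb P(G_l^c)\le CB\eta^8\le C\eta^4\qquad(l\le B).\tag{8}
$$

(a) Summing the recursion shows that always $|\varepsilon_B|\le e^{B\eta^2/2}(1+4/\eta)$. By Eq. (5), the closing recentering costs at most $C(B\eta^2+1/\eta)$. Summing over blocks gives the deterministic bound. This cost is at most $C\eta^{-2}$, so by Eq. (8) both $G_{B-1}$ and its complement contribute at most $C$ to its mean. This gives the bound on the mean.

(b) On $G_l$, Eq. (7) gives

$$
\mathbb E_l[\varepsilon_{l+1}^2]=e^{\eta^2}\big[(1-2\beta_l\eta^2)\varepsilon_l^2+\eta^2\big]\le\big(1-(2\omega-1)\eta^2\big)\varepsilon_l^2+\eta^2+C\eta^4(1+\varepsilon_l^4).
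$$

Hence $x_l=\mathbb E[\varepsilon_l^2;G_{l-1}]$ satisfies $x_{l+1}\le(1-(2\omega-1)\eta^2)x_l+\eta^2+C\eta^4$. Summation yields

$$
(2\omega-1)\eta^2\sum_{l<B}x_l\le B\eta^2+C.
$$

By Lemma A.1(i) and Eq. (8),

$$
\mathbb E\sum_{l<B}\ell(t_l)\le\frac{1-c}c\cdot\frac{\omega^2}{2\omega-1}\,B\eta^2+C .
$$

Now $(1-c)/c=(\pi-2)/2$ and $\omega^2/(2\omega-1)\le1+2(\omega-1)^2$. Summing over blocks proves the first claim. Eq. (8) also gives $\|\min\{t_l^2,1\}\|_2\le C\eta^2$, which proves the second.

(c) Return to the original numbering of the steps. Let $Y_l$ stand for either $Z_l$ or $Z_l^\circ$. Both are martingale differences with conditional variance at most one. Split $\delta_l=\delta_l'+f_l(\varepsilon_M)$, where $|\varepsilon_M|\le1$ and

$$
\delta_l'=\sqrt c\,\big(\mu(t_l)-\mu(t_l/\omega)\big),\qquad f_l(u)=\sqrt c\,\big(\mu(\tau\varepsilon_l)-\mu(\tau\varepsilon_l-\tau u\nu_M/\nu_l)\big).
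$$

The term $\delta_l'$ is predictable and satisfies $|\delta_l'|\le C|\omega-1|\min\{|t_l|,1\}$. By (b) and the orthogonality of martingale differences, both $\sum(\delta_l')^2$ and $\sum\delta_l'Y_l$ have $L^2$ norm at most $C\Theta$.

Next, $f_l(0)=0$ and $|f_l'|\le\eta e^{-(M-l)\eta^2/2}$. The squares of these bounds sum to at most one, so $\sum f_l(\varepsilon_M)^2\le1$. Although $\varepsilon_M$ depends on the future, $f_l'(u)$ is predictable for each fixed $u$. Therefore

$$
\Big\|\sum_lf_l(\varepsilon_M)Y_l\Big\|_2\le\int_{-1}^1\Big\|\sum_lf_l'(u)Y_l\Big\|_2\,du\le2 .
$$

Combining the two parts proves (c). ∎

#### A.1.2 Proof of Theorem 3.1

All queries have $b=0$, so we may scale $\mathbf g$ to have $\|\mathbf z\|^2=n$. Put

$$
\Lambda=\|\mathbf a\|^2=s(\lambda-1),\qquad K=\Lambda+cQ,\qquad\Gamma=\gamma\|\mathbf g\|,\qquad\mathcal E=s+H^2/Q+L .
$$

We have $H\le\frac s2\ln\lambda$, $L\le\ln(2+Q)$ and $Q\ge(\ln2)/c_0$. So a small $c_0$ makes $(H+\mathcal E)/Q$ as small as we wish. We will show that

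$$
2\sqrt K\,\mathbb E[\Gamma]-K\ \ge\ K-c(\pi-2)H-C\mathcal E .\tag{9}
$$

This implies $\mathbb E[\Gamma]>0$. The left side is at most $\mathbb E[\Gamma]^2$, so dividing by $\|\mathbf g\|^2=n/(1-A)$ gives the theorem.

**Step 1: reduction to Gaussian variables.** The numbers $\mathbf g^\top\mathbf u_i$ are $Q$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$. By the choice of $R$, the variables $Z_i=\mathbf g^\top\mathbf r_i$ are independent standard normal. The type and the offset of query $i$ are functions of $Z_1,\dots,Z_{i-1}$.

Every possible output lies in $\operatorname{span}(P,\mathbf u_1,\dots,\mathbf u_Q)$. Hence $\Gamma^2\le S:=\Lambda+\sum_i(\mathbf g^\top\mathbf u_i)^2$. The moments of the beta distribution give

$$
\mathbb E[S]=\Lambda+Q\le2K,\qquad\operatorname{Var}(S)=\frac{2Q(n-Q)}{n+2}\le2Q .
$$

The variable $W_1=\mathbf g^\top\mathbf w_1=(\sqrt cN_0)^{-1}\sum_{i\le N_0}|Z_i|$ has mean one. Gaussian concentration gives $\mathbb P(|W_1-1|>u)\le2e^{-cN_0u^2/2}$.

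On the event $\mathcal B=\{|W_1-1|>0.1\}$, modify the run by answering all later queries as if $W_1=1$. This changes $\sqrt K\,\mathbb E[\Gamma]$ by at most $3K\sqrt{\mathbb P(\mathcal B)}$. Since $K\le2Qe^{c_0Q}$, the change is at most $C$. It therefore suffices to analyze the modified run, in which

$$
W_1\in[0.9,1.1],\qquad\|W_1-1\|_4\le CQ^{-1/2}.
$$

**Step 2: prior coefficients and budget.** Write $a_j=\mathbf g^\top\mathbf e_j$ and $\hat{\mathbf a}=\sum_j\hat a_j\mathbf e_j$. The choices of $\mathbf e_1$ and $\rho$ give $\rho^2/5\le\lambda\le6\rho^2$. Hence the search for $\rho$ costs at most $CL$ queries. If $\rho=1$, then $\Lambda\le5s$, there are no calls of Track, and we put $W_2=1$.

Suppose that $\rho\ge2$. The parameter $h$ is at most $1+\frac12\ln\min\{\lambda,Q\}$ in the first call, and at most $1+\frac12\ln\lambda$ in the others. Thus $\hat H\le H+s$ and $\eta^2\le Cc_0$.

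Since $\sqrt s\rho/2<a_1/W_1\le\sqrt s\rho$, the first call returns $\hat a_1=(1+\vartheta)a_1/W_1$ with $|\vartheta|\le1/(50\rho_1)$. Therefore

$$
W_2:=\mathbf g^\top\mathbf w_2=W_1/(1+\vartheta)\in[3/4,5/4].
$$

We have $W_2\hat a_1=a_1$, and the later calls give $|\hat a_j-a_j/W_2|\le1$. For every value of $\rho$, it follows that

$$
\|W_2\hat{\mathbf a}-\mathbf a\|^2\le Cs,\qquad\|W_2-1\|_4\le C\min\{\lambda,Q\}^{-1/2}.\tag{10}
$$

By Eq. (5), the initial recenterings cost at most $C+C\sum_{j\ge2}(1+a_j^2/\rho^2)\le Cs$ in total. Let $J$ be the total number of auxiliary queries. Lemma A.2, the deterministic part of Lemma A.3(a), and $s/\eta\le\sqrt{sQ}$ give

$$
J\le C\big(H+\sqrt{sQ}+L\big)\le C\sqrt{Q\mathcal E}\le Q/4 .\tag{11}
$$

Before its last step, the algorithm makes at most $N_0+2\hat H/\eta^2+s\le3Q/4$ probes. So it never exceeds its budget.

Probe indices are predictable, so Lemma A.3 applies to each call conditionally on its past. Let $\Theta_j$ be the value of $\Theta$ in call $j$, taken to be zero if the call is not made. By Eq. (10),

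$$
\sum_j\|\Theta_j\|_2\le s+C\frac{(H+s)^2}Q+C\frac{H+s}{\min\{\lambda,Q\}}\le C\mathcal E .\tag{12}
$$

In particular $\mathbb E[J]\le C\mathcal E$.

**Step 3: the random component.** Define $Z_i^\circ$ and $\delta_i$ by Eq. (6) for all probes, with $t_i=0$ for plain ones. Set both to zero for auxiliary queries. Let

$$
U_0=\sum_i(Z_i^\circ+\delta_i)Z_i,\qquad V_0=\sum_i(Z_i^\circ+\delta_i)^2\le4cQ .
$$

By Lemma A.3(c) and Eq. (12), deleting the $\delta_i$ changes each sum by at most $C\mathcal E$ in $L^2$.

For a probe, the conditional means of $Z_i^\circ Z_i$ and $(Z_i^\circ)^2$ are $ce^{-t_i^2/2}$ and $c(1-\mu(t_i)^2)$. Twice the first minus the second equals $c(1-\ell(t_i))$. There are $Q-J$ probes, so Lemma A.3(b) gives

$$
\mathbb E[2U_0-V_0]\ge cQ-c(\pi-2)H-C\mathcal E .\tag{13}
$$

Each of $\sum Z_i^\circ Z_i$ and $\sum(Z_i^\circ)^2$ is a martingale of variance at most $CQ$ plus the sum of its conditional means. The latter sum is within $C(J+\sum_{\text{probes}}\min\{t_i^2,1\})$ of $cQ$. Lemma A.3(b) and Eq. (11) give

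$$
\|U_0-cQ\|_2+\|V_0-cQ\|_2\le C\sqrt{Q\mathcal E}.\tag{14}
$$

**Step 4: combining the components.** Put $\beta=W_2$ if $\lambda>Q$, and $\beta=1$ otherwise. Let $\boldsymbol\epsilon=\beta\hat{\mathbf a}-\mathbf a$. In both cases, Eq. (10) and $\Lambda\le s\lambda$ give

$$
\mathbb E\|\boldsymbol\epsilon\|^4\le Cs^2,\qquad\|\beta-1\|_2\le CQ^{-1/2},\qquad\beta\in[3/4,5/4].
$$

Also $\mathbb E[R^2]=1$ and $\operatorname{Var}(R^2)=2/n\le2/Q$. We have $\Gamma=U/\sqrt V$, where

$$
U=\beta\,\mathbf g^\top\mathbf v^*=\Lambda+\boldsymbol\epsilon^\top\mathbf a+\beta U_0,\qquad V=\beta^2\|\mathbf v^*\|^2=\Lambda+2\boldsymbol\epsilon^\top\mathbf a+\|\boldsymbol\epsilon\|^2+\beta^2R^2V_0 .
$$

These bounds, Eq. (14) and $V_0\le4cQ$ imply

$$
\mathbb E(U-K)^2+\mathbb E(V-K)^2\le C(s\Lambda+s^2+Q\mathcal E)\le CK\mathcal E .\tag{15}
$$

Moreover,

$$
\begin{aligned}
2U-V={}&\Lambda+(2U_0-V_0)-\|\boldsymbol\epsilon\|^2+2(\beta-1)(U_0-cQ)-(\beta^2R^2-1)(V_0-cQ)\\
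&-cQ\big[(\beta-1)^2+(R^2-1)+(\beta^2-1)(R^2-1)\big].
\end{aligned}
$$

Eqs. (13) and (14) and the Cauchy–Schwarz inequality now give

$$
\mathbb E[2U-V]\ge K-c(\pi-2)H-C\mathcal E .\tag{16}
$$

Finally, we claim the pointwise bound

$$
2\sqrt K\,\Gamma-K\ge2U-V-\frac{5(U-K)^2+(V-K)^2+(S-\mathbb ES)^2}K .\tag{17}
$$

If $U\ge0$, the inequality $2\sqrt{K/V}\ge3-V/K$ bounds the left side below by $2U-V-(U-K)(V-K)/K$, which suffices. If $U<0$, then $2U-V<0$ and $(U-K)^2\ge K^2$. The left side is then at least $-2K-S\ge-5K-(S-\mathbb ES)^2/K$, which again suffices.

Taking expectations in Eq. (17) and using Eqs. (15) and (16) proves Eq. (9). ∎

### A.2 Analysis for Arbitrary Estimators

Call a law **strongly log-concave** if its density with respect to the standard Gaussian measure is log-concave. We use two published facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
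- A strongly log-concave law on $\mathbb R$ is the image of $\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map (the one-dimensional case of Caffarelli, 2000).

The following is a standard consequence.

**Lemma A.4.** *Let $Z\in\mathbb R^n$ be strongly log-concave. Then $\operatorname{Cov}(Z)\preceq\mathbf I$. If $y\in\{\pm1\}$ has mean $\mu(t)$, then $\|\operatorname{Cov}(Z,y)\|\le\sqrt c\,e^{-t^2/2}$.*

*Proof.* For a unit vector $\mathbf u$, the variable $\mathbf u^\top Z$ has the law of $f(G)$, where $G\sim\mathcal N(0,1)$ and $f$ is nondecreasing and $1$-Lipschitz. Its variance is therefore at most one. Among signs with a given mean, the covariance is largest for the one that equals $1$ on an upper tail. Hence

$$
\operatorname{Cov}(\mathbf u^\top Z,y)\le\operatorname{Cov}\big(f(G),\operatorname{sign}(G+t)\big)\le\operatorname{Cov}\big(G,\operatorname{sign}(G+t)\big)=\sqrt c\,e^{-t^2/2}.
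$$

The second inequality holds because $G-f(G)$ and $\operatorname{sign}(G+t)$ are both nondecreasing in $G$. ∎

The next lemma shows that each nat learned about the prior component costs at least $\pi-2$ queries on the other component.

**Lemma A.5.** *Let $X\in\mathbb R^s$ be independent of $Z\sim\mathcal N(0,\mathbf I_n)$. Let $T=(y_1,\dots,y_Q)$ be the answers to $Q$ deterministic adaptive queries on $(X,Z)$, and put $\mathbf m=\mathbb E[Z\mid X,T]$. With mutual information measured in nats,*

$$
\mathbb E\|\mathbf m\|^2\le c\big(Q-(\pi-2)I(X;T)\big),\qquad\mathbb E\|\mathbf m\|^4\le c^2Q^2+CQ^{3/2}.
$$

*Proof.* Let $\mathbb E_i$ denote expectation given $X,y_1,\dots,y_i$. Under this conditioning, $Z$ is a Gaussian restricted to a convex set, so Lemma A.4 applies. Let $\mathbf m_i$ and $\Sigma_i$ be its mean and covariance. Then $\mathbf m_i$ is a martingale with $\mathbf m_0=0$.

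Put $\Delta_i=\mathbf m_i-\mathbf m_{i-1}$ and $\mu_i=\mathbb E_{i-1}[y_i]$. If $\mu_i=\mu(t)\in(-1,1)$, then

$$
\Delta_i=\operatorname{Cov}_{i-1}(Z,y_i)\,\frac{y_i-\mu_i}{1-\mu_i^2}.
$$

Lemmas A.4 and A.1(ii) give

$$
\mathbb E_{i-1}\|\Delta_i\|^2\le c\big(1-(\pi-2)\,\mathrm{kl}(\mu_i)\big),\qquad\mathbb E_{i-1}\|\Delta_i\|^4\le\frac{4c^2e^{-2t^2}}{(1-\mu(t)^2)^3}\le C .
$$

The last step uses the Gaussian tail bound $1-|\mu(t)|\ge e^{-t^2/2}/(C(1+|t|))$. If $|\mu_i|=1$, then $\Delta_i=0$, and the final bounds still hold because $(\pi-2)\ln2<1$.

Write $\mathrm{Ent}$ for entropy. Since $\mathrm{Ent}(T)\le Q\ln2$, the chain rule gives

$$
\sum_i\mathbb E[\mathrm{kl}(\mu_i)]=Q\ln2-\mathrm{Ent}(T\mid X)\ge I(X;T).
$$

Summing the second moments of the increments proves the first claim.

For the second claim, expand $\mathbf m_i=\mathbf m_{i-1}+\Delta_i$. Using $\Sigma_i\preceq\mathbf I$ and $\mathbb E_{i-1}[\Sigma_i]=\Sigma_{i-1}-\mathbb E_{i-1}[\Delta_i\Delta_i^\top]$, we obtain

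$$
\begin{aligned}
\mathbb E_{i-1}\|\mathbf m_i\|^4&\le\|\mathbf m_{i-1}\|^4+2c\|\mathbf m_{i-1}\|^2+4\,\mathbb E_{i-1}(\mathbf m_{i-1}^\top\Delta_i)^2+C(1+\|\mathbf m_{i-1}\|),\\
\mathbb E_{i-1}[\mathbf m_i^\top\Sigma_i\mathbf m_i]&\le\mathbf m_{i-1}^\top\Sigma_{i-1}\mathbf m_{i-1}-\mathbb E_{i-1}(\mathbf m_{i-1}^\top\Delta_i)^2+C(1+\|\mathbf m_{i-1}\|).
\end{aligned}
$$

Also $\mathbb E\|\mathbf m_{i-1}\|^2\le c(i-1)$. So the mean of $\|\mathbf m_i\|^4+4\mathbf m_i^\top\Sigma_i\mathbf m_i$ increases by at most $2c^2(i-1)+C\sqrt Q$ in step $i$. Summing over $i$ completes the proof. ∎

*Proof of Theorem 3.2.* Let $\mathrm{Ov}^*$ be the supremum in the statement, and put $\kappa=\pi-2$.

**Step 1: a random gradient.** In orthonormal coordinates for $P$ and $P^\perp$, take $\mathbf g=(X,Z)$. Here $X$ is uniform on $[1.1\sqrt{\lambda_0},1.5\sqrt{\lambda_0}]^s$, and $Z$ is an independent standard Gaussian vector. Put $\Gamma=\gamma\|\mathbf g\|$. Eq. (3) reads

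$$
\mathbb E[\Gamma^2-\|X\|^2\mid\mathbf g]=c\,\frac{\|Z\|^2}n\big(Q-\mathrm{Ov}(\mathbf g)\big).
$$

If $\|Z\|^2/n\in[0.8,1.2]$, then $\mathbf g\in\mathcal G(\lambda_0)$. The complementary event has probability at most $Ce^{-n/C}$, and it contributes at most $Ce^{-n/C}$ to $\mathbb E\|Z\|^2$. On that event we use $\Gamma^2-\|X\|^2\ge-3s\lambda_0\ge-3ne^{c_0n}$. Also $c(Q-\mathrm{Ov}^*)\le n$, because $\gamma^2\le1$. For small $c_0$ it follows that

$$
\mathbb E[\Gamma^2-\|X\|^2]\ge c(Q-\mathrm{Ov}^*)-C .\tag{18}
$$

Fix a random seed for which Eq. (18) holds. The estimator is now deterministic. Pad it to exactly $Q$ queries, with transcript $T$.

**Step 2: decomposing the similarity.** Write $\overline{\mathbf v^*}=\mathbf e\cos\psi+\mathbf b\sin\psi$. The unit vectors $\mathbf e\in P$ and $\mathbf b\in P^\perp$ and the angle $\psi$ are functions of $T$. Put

$$
\xi=\mathbf e^\top X,\qquad\zeta=\mathbf b^\top Z,\qquad\bar\zeta=\mathbb E[\zeta\mid T],\qquad Y=\bar\zeta^2,\qquad\delta=cQ-\mathbb E[Y],
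$$

$$
D=\|X\|^2-\xi^2+(\xi\sin\psi-\bar\zeta\cos\psi)^2\ \ge0 .
$$

Given $T$, the density of $(X,Z)$ is proportional to $e^{-\|z\|^2/2}$ on a convex set. By Prékopa's theorem, $Z$ is then strongly log-concave, so $\operatorname{Var}(\zeta\mid T)\le1$. We have

$$
\Gamma^2=\xi^2+\zeta^2-(\xi\sin\psi-\zeta\cos\psi)^2,
$$

and the last square is at least $\frac12(\xi\sin\psi-\bar\zeta\cos\psi)^2-(\zeta-\bar\zeta)^2$. Hence $\mathbb E[\Gamma^2-\|X\|^2]\le\mathbb E[Y]-\frac12\mathbb E[D]+2$. With Eq. (18), this gives

$$
c\,\mathrm{Ov}^*\ge\delta+\tfrac12\mathbb E[D]-C .\tag{19}
$$

Since $\bar\zeta=\mathbb E[\mathbf b^\top\mathbf m\mid T]$, Jensen's inequality and Lemma A.5 give $\delta\ge c\kappa I(X;T)$. In particular,

$$
\delta\ge c\kappa I(X;T)-1 .\tag{20}
$$

They also give $\mathbb E[Y^2]\le c^2Q^2+CQ^{3/2}$, so $\mathbb E(Y-cQ)^2\le2cQ\delta+CQ^{3/2}$. By Markov's inequality,

$$
\mathbb P(Y<cQ/2)\le C\big(\delta/Q+Q^{-1/2}\big).\tag{21}
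$$

**Step 3: the information required.** Let $r=2\sqrt{s\lambda_0}$, so that $|\xi|\le r$. Apply Gibbs' inequality with the density proportional to $e^{-D/2}$ on the slab $|\xi|\le r$. It bounds the conditional differential entropy by

$$
\mathrm{Ent}(X\mid T)\le\tfrac12\mathbb E[D]+\tfrac{s-1}2\ln(2\pi)+\mathbb E\ln\int_{-r}^re^{-(u\sin\psi-\bar\zeta\cos\psi)^2/2}\,du .
$$

The integral is at most $C(1+r/\sqrt{1+Y})$, as the following three cases show.

- If $Y\le1$, it is at most $2r$.
- If $Y>1$ and $|\sin\psi|\ge\frac12\min\{1,\sqrt Y/r\}$, it is at most $\sqrt{2\pi}/|\sin\psi|$.
- Otherwise $|u\sin\psi-\bar\zeta\cos\psi|\ge\sqrt Y/3$ on the whole interval, so it is at most $2re^{-Y/18}$.

Next,

$$
1+\frac r{\sqrt{1+Y}}\le3\sqrt s\,\max\{1,\lambda_0/Q\}^{1/2}\max\{1,Q/(1+Y)\}^{1/2}.
$$

We also have $\mathrm{Ent}(X)=\frac s2\ln\lambda_0+s\ln0.4$ and $H_0=\frac s2\ln\lambda_0-\frac12\ln\max\{1,\lambda_0/Q\}$. Together with Eq. (21), these give

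$$
I(X;T)+\tfrac12\mathbb E[D]\ \ge\ H_0-Cs-\tfrac12\mathbb E\ln\max\Big\{1,\frac Q{1+Y}\Big\}\ \ge\ H_0-Cs-C\delta\frac{\ln Q}Q .\tag{22}
$$

**Step 4: conclusion.** Note that $c\kappa<1$. If $\delta\ge H_0$, the theorem follows from Eq. (19). Otherwise $\delta(\ln Q)/Q\le H_0^2/Q+1$, and Eqs. (19), (20) and (22) give

$$
c\,\mathrm{Ov}^*\ge c\kappa\Big(I(X;T)+\tfrac12\mathbb E[D]\Big)-C\ge c\kappa H_0-C\Big(s+\frac{H_0^2}Q\Big).
$$

Dividing by $c$ completes the proof. ∎

### A.3 Analysis for Prior-OPT

*Proof of Theorem 3.3.* The conclusion of the preceding proof uses the value of $\kappa$ only through Eq. (20) and the inequality $c\kappa<1$. The latter holds for $\kappa=1/\ln2$. It remains to verify Eq. (20) with this value for a separated estimator.

After the seed is fixed, the vectors $\mathbf u_1,\dots,\mathbf u_N$ are fixed, and we may take $\mathbf b=\overline{\mathbf v_\perp}$. Then $\zeta=N^{-1/2}\sum_i|\mathbf u_i^\top Z|$, so

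$$
\mathbb E[Y]\le\mathbb E[\zeta^2]=1+c(N-1)\le cN+1 .
$$

The $N$ signs are jointly independent of $X$, and the other answers have entropy at most $(Q-N)\ln2$. Thus $I(X;T)\le(Q-N)\ln2$, and

$$
\delta\ge c(Q-N)-1\ge\frac c{\ln2}\,I(X;T)-1 .
$$

This is Eq. (20) with $\kappa=1/\ln2$. ∎

## B Derivation of the Condition for Joint-OPT to Outperform Prior-OPT

*Proof of Corollary 3.4.* Run Joint-OPT with the guess $\lambda_0$. On $\mathcal G(\lambda_0)$, the hypothesis of Theorem 3.1 holds, $L\le C$, and $H\le H_0+s\ln2$. Hence its overhead is at most $(\pi-2)H_0+C(s+H_0^2/Q)$. Theorem 3.2 gives the matching lower bound.

By Theorem 3.3, the worst-case overhead of a separated estimator is larger by at least

$$
\Big(\frac1{\ln2}-(\pi-2)\Big)H_0-C\Big(s+\frac{H_0^2}Q\Big).
$$

The coefficient of $H_0$ exceeds $0.3$, and $H_0/Q\le c_0/2$. The difference is therefore at least $H_0/4$ when $c_0$ is small and $H_0/s$ is large. ∎

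## C Discussions

**Linear classifiers.** Since $g$ is invariant under positive scaling of $\theta$, its gradient and the surrogate gradients are orthogonal to $\theta$. One may therefore read $\mathbb R^d$ as the tangent space $\theta^\perp$ throughout. Let $\mathbf x$ be the benign image and let $\|\theta\|=1$. Every $\mathbf g\perp\theta$ is the gradient for the linear adversarial region $\{\mathbf x+\mathbf y:(\theta-\mathbf g)^\top\mathbf y>1\}$. The label of any point is then exactly a query of the form (2). The lower bounds thus also apply to attacks that query far from the current ray.

**Scope.** The improvement over Eq. (1) lies in the overhead, and Theorem 3.2 shows that the coefficient $2/\pi$ of $Q$ cannot be improved in the worst case. Like Eq. (1), Theorem 3.1 assumes noiseless labels and the first-order limit. The constants $c_0$ and $C$ have not been optimized, and we make no empirical claim for a particular budget. The sharp overhead when $s\ln(2\lambda)>c_0Q$ remains open.
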